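\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mS}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\Lex}{\ensuremath{\mathit{fPDL}^{\exists}_{\triangle}}}
\newcommand{\Lif}{\ensuremath{\mathit{fPDL}^{-}_{\triangle}}}
\newcommand{\Lic}{\ensuremath{\mathit{fICPDL}^{-}_{\triangle}}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\sloppy

\title{Decidability Dichotomies for Fuzzy Programs with Tests and Implication-Free Existential Fuzzy Dynamic Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study for which classes of left-continuous t-norms one can decide the inclusions that hold in all witnessed fuzzy labeled transition systems. If a class satisfies no identity $x^{n+1}=x^n$, then the valid inclusions between regular programs are not recursively enumerable, already with one action, one atomic test and no intermediate truth constants. This applies to the {\L}ukasiewicz t-norm, the product t-norm and the class of all left-continuous t-norms. If a class has finite breadth, which means that every product equals the product of a bounded number of its smallest factors, then inclusion between regular programs with atomic tests is PSPACE-complete. These two cases cover all classes of continuous t-norms and all semialgebraic left-continuous t-norms. For the implication-free existential fuzzy dynamic logic with intersection and converse, we classify all classes: the logic is decidable iff the class has finite breadth and the propositional fragment is decidable.
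\end{abstract}

\section{Introduction}
\label{sec:intro}

A fuzzy labeled transition system (FLTS) assigns degrees from $[0,1]$ to transitions and to state labels. Degrees along a path are combined by a t-norm. Nguyen and Nguyen~\cite{NN21} proved, for an arbitrary left-continuous t-norm, that crisp simulations between witnessed FLTSs preserve the positive existential fragment \Lex{} of fuzzy propositional dynamic logic (PDL). Under a saturation condition, a state is simulated by another one exactly when no formula of this fragment has a greater value at the first state than at the second. Hence, for such systems, the logical comparison of {\em states} is the same for all t-norms.

To reason in this logic one must also compare {\em formulas} and {\em programs}, that is, decide whether one is below another in every system. In the two-valued case this problem is well understood. For regular programs with Boolean tests it is the equational theory of Kleene algebra with tests, which has a finite quasi-equational axiomatization and is PSPACE-complete~\cite{KS96,CKS96}. It stays decidable when modalities, intersection and converse are added~\cite{GLL09}. The works closest to the fuzzy case are the following.

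In~\cite{GMB19} Gomes {\em et al.}\ generalized Kleene algebra with tests to graded tests and showed that fuzzy relations provide models. In~\cite{Sedlar20} Sedl\'ar proved decidability of test-free PDL over finite algebras of truth values. In~\cite{Nguyen26} Nguyen gave logical characterizations of fuzzy directed simulations over residuated lattices, which again concern the comparison of states.

Undecidability is known for many fuzzy description logics with general concept inclusions~\cite{BDP15}, including the existential logic $\mathcal{EL}$ under the {\L}ukasiewicz semantics~\cite{BCP17}. In~\cite{Vidal22} Vidal proved undecidability of global modal consequence for classes of chains that satisfy an Archimedean-type condition and no identity $x^{n+1}=x^n$. All these reductions use axioms that are imposed at every state.

In~\cite{Krob94} Krob proved that equivalence of min-plus automata is undecidable. This yields undecidability of \Lex{} for the product t-norm, since truth constants can serve as weights. The argument needs these constants. It does not apply to the {\L}ukasiewicz t-norm, under which finitely many constants generate a finite monoid. In~\cite{ABK22} Almagor {\em et al.}\ reproved Krob's theorem using automata that guess an error in a run of a counter machine. We use this general idea, although our programs carry no weights.

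These works leave open what happens to programs with fuzzy tests when there are no axioms, no implication and no intermediate constants. In this paper we answer that question in terms of two properties of a class $\K$ of left-continuous t-norms. It is {\em potent} if it satisfies some identity $x^{n+1}=x^n$. It has {\em finite breadth} if, for some $b$, every product equals the product of its $b$ smallest factors. We prove the following for validity over witnessed FLTSs.
\begin{itemize}
\item If $\K$ is not potent, then inclusion between regular programs over one action and one atomic test is $\Pi^0_1$-hard (Theorem~\ref{thm:hard}). In particular, the laws of such programs that hold for all left-continuous t-norms have no recursive axiomatization.
\item If $\K$ has finite breadth, then inclusion between regular programs with atomic tests is PSPACE-complete (Theorem~\ref{thm:pspace}). No computability assumption on $\K$ is needed. Every class of continuous t-norms and every semialgebraic left-continuous t-norm falls under one of these two theorems (Corollary~\ref{cor:tame}).
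\item For an arbitrary $\K$, the implication-free part of \Lex{} with rational constants, extended by intersection and converse, is decidable iff $\K$ has finite breadth and the propositional fragment is decidable (Corollary~\ref{cor:all}). The restriction on implication cannot be dropped (Proposition~\ref{prop:impl}).
\end{itemize}

The lower bounds rest on one observation. If a path is worth strictly more than each of a family of local modifications of it, then the degrees on the path satisfy a system of strict inequalities. Strict inequalities can be canceled under every t-norm, and they suffice to verify a computation.

Section~\ref{sec:prel} fixes the notions we need. Section~\ref{sec:simple} treats regular programs with atomic tests, and Section~\ref{sec:full} treats the larger logics. Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prel}

\subsection{Classes of T-Norms}

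By a {\em t-norm} we always mean a left-continuous one, that is, a commutative, associative and increasing operation $\otimes$ on $[0,1]$ that has the unit $1$ and distributes over suprema. Powers $x^n$ refer to $\otimes$. The residuum is $(x\Rightarrow y)=\sup\{z\mid z\otimes x\le y\}$, and it equals $1$ iff $x\le y$. As $\otimes$ is increasing and the order is linear,
\begin{equation}\label{eq:cancel}
r\otimes x<r\otimes y\quad\text{implies}\quad x<y.
\end{equation}

\begin{definition}
Let $\K$ be a non-empty class of t-norms.
\begin{itemize}
\item $\K$ is {\em potent} if there is $n\ge1$ such that all its members satisfy $x^{n+1}=x^n$.
\item $\K$ has {\em breadth at most} $b\ge1$ if all its members satisfy
\begin{equation}\label{eq:breadth}
x_1\otimes\cdots\otimes x_b\otimes y=x_1\otimes\cdots\otimes x_b
\end{equation}
whenever $x_1,\ldots,x_b\le y$. It has {\em finite breadth} if this holds for some $b$, and {\em infinite breadth} otherwise.
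\item $\K$ is {\em tame} if there is $C\ge1$ such that, for all $\otimes\in\K$ and $c\in[0,1]$, the function $x\mapsto x\otimes c$ takes at most $C$ values more than once.
\end{itemize}
A single t-norm is treated as a one-element class.
\end{definition}

The word ``breadth'' is borrowed from semilattice theory. Clearly, breadth at most $b$ implies $x^{b+1}=x^b$.

\begin{example}
The G\"odel t-norm $\min$ has breadth at most~$1$. The nilpotent minimum, which is $\min\{x,y\}$ if $x+y>1$ and $0$ otherwise, has breadth at most~$2$. The {\L}ukasiewicz t-norm $\max\{0,x+y-1\}$ and the product t-norm are not potent. Every continuous t-norm is an ordinal sum of copies of these two~\cite{KMP00}, so $\min$ is the only potent continuous t-norm.
\end{example}

A t-norm is {\em semialgebraic} if its graph is defined by a Boolean combination of polynomial inequalities with rational coefficients.

\begin{proposition}\label{prop:tame}
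Every class of continuous t-norms is tame, and so is every semialgebraic t-norm.
\end{proposition}

\begin{proof}
Let $\otimes$ be continuous. If $c$ is idempotent, then $x\otimes c=\min\{x,c\}$ and only the value $c$ can be repeated. Otherwise $c$ lies inside a component $[l,r]$ of the ordinal sum, and only $l$ and $c$ can be repeated. Thus $C=2$ suffices.

An increasing function has countably many repeated values. For a semialgebraic t-norm, the sets of repeated values form a semialgebraic family with the parameter $c$. Countable semialgebraic sets are finite, and the finite members of a semialgebraic family have bounded size~\cite{vdD98}.
\end{proof}

\begin{lemma}\label{lem:tame}
Every tame and potent class has finite breadth.
\end{lemma}

\begin{proof}
Let $C$ and $n$ be as in the definition and let $b=Cn$. Suppose that \eqref{eq:breadth} fails for some $x_1,\ldots,x_b\le y$. Put $z_j=x_1\otimes\cdots\otimes x_j$ for $0\le j\le b$, and $e=y^n$. We have $z_j\otimes y<z_j$ for every $j$, since multiplying an equality by $x_{j+1},\ldots,x_b$ would give~\eqref{eq:breadth}. As $y\otimes e=e$, the function $x\mapsto x\otimes e$ takes the value $z_j\otimes e$ at both $z_j$ and $z_j\otimes y$. For $j+n\le b$,
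\[ z_j\otimes e\ \ge\ z_{j+n}\ >\ z_{j+n}\otimes y\ \ge\ z_{j+n}\otimes e. \]
So $j=0,n,\ldots,Cn$ give $C+1$ different repeated values, a contradiction.
\end{proof}

\subsection{FLTSs and Existential Fuzzy Dynamic Logics}

Fix countably infinite sets $\Sigma_A$ of actions and $\Sigma_L$ of propositions. An FLTS $\mS=\tuple{S,\delta,L}$ consists of a non-empty set $S$ of states and functions $\delta:S\times\Sigma_A\times S\to[0,1]$ and $L:S\times\Sigma_L\to[0,1]$. The values of $\delta$ and $L$ are the {\em degrees} of $\mS$. We call $\mS$ {\em finite} if $S$ is finite.

Formulas and programs are given by
\begin{align*}
\varphi&::=a\mid p\mid\triangle\varphi\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\tuple{\alpha}\varphi\mid a\to\varphi,\\
\alpha&::=\varrho\mid\varphi?\mid\alpha\circ\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\alpha\cap\alpha\mid\alpha^{-1},
\end{align*}
where $a\in[0,1]$ is rational, $p\in\Sigma_L$ and $\varrho\in\Sigma_A$.

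Given a t-norm, they denote functions $\varphi^\mS:S\to[0,1]$ and $\alpha^\mS:S^2\to[0,1]$. Constants denote themselves, and $p$ and $\varrho$ are interpreted by $L$ and $\delta$. The operators $\land$ and $\cap$ are pointwise minimum, $\lor$ and $\cup$ are pointwise maximum, and $\to$ is the residuum. The Baaz projection $\triangle$ maps $1$ to $1$ and all other values to $0$. Converse swaps the two arguments. The value $(\varphi?)^\mS(x,y)$ is $\varphi^\mS(x)$ if $x=y$, and $0$ otherwise. Finally,
\begin{align*}
(\tuple{\alpha}\varphi)^\mS(x)&=\textstyle\sup_y\ \alpha^\mS(x,y)\otimes\varphi^\mS(y),\\
(\alpha\circ\beta)^\mS(x,y)&=\textstyle\sup_z\ \alpha^\mS(x,z)\otimes\beta^\mS(z,y),\\
(\alpha^*)^\mS(x,y)&=\textstyle\sup\ \bigotimes_{i<n}\alpha^\mS(x_i,x_{i+1}),
\end{align*}
where the last supremum is over all sequences $x=x_0,\ldots,x_n=y$ with $n\ge0$.

We use three fragments:
\begin{itemize}
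\item \Lex{} omits intersection and converse. It is the positive existential fragment of~\cite{NN21}, with rational constants.
\item \Lic{} omits implication.
\item \Lif{} omits all three constructors.
\end{itemize}
The formula $\tuple{\varphi?}\psi$ has the value $\varphi^\mS\otimes\psi^\mS$, and we write it as $\varphi\otimes\psi$. A formula is {\em propositional} if it is built from constants and propositions by $\otimes$, $\land$, $\lor$ and $\triangle$.

\subsection{Valid Inclusions}

An {\em inclusion} is an expression $\xi\sqsubseteq\zeta$, where $\xi$ and $\zeta$ are both formulas or both programs. As in~\cite{NN21}, we work with witnessed systems. An FLTS is {\em witnessed} for an inclusion if all suprema in the evaluation of its subformulas and subprograms are attained. Finite FLTSs are witnessed.

The inclusion is {\em valid in $\K$} if $\xi^\mS\le\zeta^\mS$ for every $\otimes\in\K$ and every FLTS $\mS$ witnessed for it. A t-norm of $\K$ together with a witnessed FLTS violating this inequality is a {\em countermodel}. A fragment is {\em decidable over $\K$} if the validity of its inclusions in $\K$ is decidable.

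For a fresh proposition $q$, the inclusion $\alpha\sqsubseteq\beta$ is valid iff $\tuple{\alpha}q\sqsubseteq\tuple{\beta}q$ is valid. For the ``if'' direction, let $q$ be $1$ at one state and $0$ elsewhere. Thus lower bounds for programs carry over to formulas, and upper bounds for formulas carry over to programs.

\section{Inclusions between Simple Programs and Their Decidability}
\label{sec:simple}

In this section, we first describe simple programs by means of words. We then prove the lower bound for classes that are not potent and the upper bound for classes of finite breadth. The proofs do not use witnessedness, so both bounds also hold for validity over all FLTSs.

\subsection{Simple Programs}

A program is {\em simple} if it is built from actions and the tests $p?$, $0?$ and $1?$ by $\circ$, $\cup$ and $^*$. Reading $0?$ as the empty language and $1?$ as the empty word, we regard a simple program $\alpha$ as a regular expression whose letters are actions and atomic tests. Let $W(\alpha)$ be its language.

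Let $w$ be a word with $n$ occurrences of actions and let $x_0,\ldots,x_n$ be a path, that is, any sequence of states. The {\em weight} of $w$ on this path is a $\otimes$-product with one factor for each letter. The $i$-th action $\varrho$ contributes $\delta(x_{i-1},\varrho,x_i)$, and a test $p?$ preceded by $i$ actions contributes $L(x_i,p)$. Since $\otimes$ distributes over suprema, $\alpha^\mS(x,y)$ is the supremum of the weights of words of $W(\alpha)$ on paths from $x$ to $y$.

A {\em line} is an FLTS with states $0,\ldots,n$ and one transition from each state $i<n$ to $i+1$, all other transition degrees being~$0$.

\begin{example}\label{ex:law}
Omitting $\circ$, consider the inclusion
\[ p?\,\varrho\,p?\ \sqsubseteq\ (p?\,p?\,\varrho)\cup(\varrho\,p?\,p?). \]
Suppose it fails at a pair of states where $p$ has the degrees $u$ and $v$ and the transition has the degree $d$. Then $d\otimes u\otimes v$ exceeds both $d\otimes u\otimes u$ and $d\otimes v\otimes v$. By~\eqref{eq:cancel}, $u<v$ and $v<u$. Hence the inclusion is valid for all t-norms. Each word on the right-hand side has imposed one strict inequality on a would-be countermodel.
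\end{example}

\subsection{Classes That Are Not Potent}

\begin{theorem}\label{thm:hard}
If $\K$ is not potent, then validity in $\K$ of inclusions between simple programs is $\Pi^0_1$-hard, even with only one action and one proposition.
\end{theorem}

The proof uses machines with two counters whose values are {\em positive} integers. A machine has a finite control graph with an initial and a final vertex. Each edge carries one of the operations $\mathit{inc}_j$, $\mathit{dec}_j$ and $\mathit{one}_j$, where $j\in\{1,2\}$. The first adds $1$ to counter $j$. The second requires that counter $j$ is at least $2$ and subtracts $1$. The third requires that counter $j$ equals $1$.

The {\em steps} of the machine are its edges and an extra step $\mathit{start}$, which sets both counters to $1$. A sequence $\sigma=e_1\cdots e_N$ of steps is {\em admissible} if $e_1=\mathit{start}$ and $e_2\cdots e_N$ is a path from the initial to the final vertex. It is {\em executable} if, in addition, all requirements are met when it is run. The machine {\em halts} if it has an executable sequence. Halting is $\Sigma^0_1$-complete, as these are Minsky machines with counters shifted by one~\cite{Minsky67}.

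At each time $0,\ldots,N$ we use six {\em registers} $f,g,l_1,h_1,l_2,h_2$ with values in $[0,1]$. The intention is that $f\le u\le g$ for one fixed $u$, and $l_j\le u^n\le h_j$ when counter $j$ has the value $n$. The step $e_{i+1}$ has the {\em constraints} below, where unprimed registers are taken at time $i$ and primed ones at time $i+1$.
\[
\begin{array}{l|l}
\text{every step}& f<f',\quad g'<g,\quad f'<g'\\
\mathit{start}\ (j=1,2)& l_j'<f,\quad g<h_j'\\
\mathit{inc}_j& l_j'<l_j\otimes f,\quad h_j\otimes g<h_j'\\
\mathit{dec}_j& l_j'\otimes g<l_j,\quad h_j<h_j'\otimes f,\quad h_j<f\\
\mathit{one}_j& g\otimes g<l_j
\end{array}
\]
In addition, an edge that leaves counter $j$ unchanged has the constraints $l_j'<l_j$ and $h_j<h_j'$. Every constraint has the form $A<B$, where $A$ and $B$ are products of registers and no register is repeated in $B$.

\begin{lemma}\label{lem:counter}
Let $\sigma=e_1\cdots e_N$ be admissible.
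\begin{enumerate}
\item If the constraints of $\sigma$ can be satisfied under some t-norm, then $\sigma$ is executable.
\item If $\sigma$ is executable, then the registers at all times can be given positive integer costs such that $\cost(A)>\cost(B)$ for every constraint $A<B$ of $\sigma$. Here the cost of a product is the sum of the costs of its factors.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the first assertion. Let $u$ be the value of $f$ at time $N$. By the first row of the table, $f\le u\le g$ at all times. We show by induction on $i\ge1$ that the first $i$ steps can be run and that, at time $i$, the counter values $n_j$ satisfy $l_j\le u^{n_j}\le h_j$. This holds after $\mathit{start}$, and it persists for a counter that is not changed. Suppose that the next step acts on counter $j$, whose value is $n\ge1$.
\begin{itemize}
\item Case $\mathit{inc}_j$: We have $l_j'<l_j\otimes f\le u^{n+1}\le h_j\otimes g<h_j'$.
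\item Case $\mathit{one}_j$: We have $u^2\le g\otimes g<l_j\le u^n$, so $n=1$.
\item Case $\mathit{dec}_j$: We have $u^n\le h_j<f\le u$, so $n\ge2$. Furthermore,
\[ l_j'\otimes u<l_j\le u^{n-1}\otimes u\le h_j<h_j'\otimes u. \]
By~\eqref{eq:cancel}, $l_j'<u^{n-1}<h_j'$.
\end{itemize}

Consider the second assertion. Let $E=N+2$, $D=(N+1)E$ and $\varepsilon_i=N+1-i$, so that $0<\varepsilon_i<E$. Let $n_j$ be the value of counter $j$ at time $i$, taken to be $1$ at time $0$. The costs at time $i$ are
\begin{align*}
\cost(f)&=D+\varepsilon_i,&\cost(l_j)&=n_jD+iE,\\
\cost(g)&=D-\varepsilon_i,&\cost(h_j)&=n_jD-iE.
\end{align*}
They are positive. The claim is immediate for the first row of the table and for unchanged counters. For each remaining constraint that contains a primed register, it reduces to $E>\varepsilon_i$. For $h_j<f$ we have $n_j\ge2$, and for $g\otimes g<l_j$ we have $n_j=1$. In both cases the claim follows from $D>iE+2\varepsilon_i$, which holds because $i\le N-1$.
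\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a machine, number its steps $1,\ldots,m$. For a step $e$ and a vector $k\in\mathbb{N}^6$, define the words
\begin{align*}
M_e&=\varrho^{\,e-1}\,p?\,\varrho^{\,m-e+1},\\
R(k)&=(p?)^{k(1)}\varrho\,\cdots\,(p?)^{k(6)}\varrho.
\end{align*}
For an admissible $\sigma=e_1\cdots e_N$, consider words of the form
\[ R(k_0)\,M_{e_1}\,R(k_1)\cdots M_{e_N}\,R(k_N). \]
The six positions of the block $R(k_i)$ stand for the registers at time $i$, and $k_i$ says how often each is tested. Let $w_\sigma$ be the word that tests every register once. For a constraint $A<B$ of $\sigma$, obtain $w_\sigma^{A<B}$ from $w_\sigma$ by removing one test for each factor of $B$ and adding one test for each factor of $A$.

The set of all words $w_\sigma$ is regular. So is the set of all words $w_\sigma^{A<B}$, since an automaton can guess the step and the constraint, which affect only two consecutive register blocks. Compute simple programs $\alpha$ and $\beta$ for these two sets, respectively. We show that $\alpha\sqsubseteq\beta$ is valid in $\K$ iff the machine does not halt.

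Suppose that $\alpha^\mS(x,y)>\beta^\mS(x,y)$ for some t-norm and some FLTS. Then some $w_\sigma$ has weight greater than $\beta^\mS(x,y)$ on some path from $x$ to $y$. Give each register the degree of $p$ at its position on this path. For a constraint $A<B$ of $\sigma$, the weights of $w_\sigma$ and $w_\sigma^{A<B}$ on the path are $r\otimes B$ and $r\otimes A$, with the same $r$. Thus
\[ r\otimes A\le\beta^\mS(x,y)<r\otimes B, \]
and $A<B$ by~\eqref{eq:cancel}. By Lemma~\ref{lem:counter}, the machine halts.

Conversely, let $\sigma$ be executable. Take the costs from Lemma~\ref{lem:counter}, and let $T$ be their sum over all registers and times. As $\K$ is not potent, there are $\otimes\in\K$ and $c\in[0,1]$ with $c^{T+1}<c^T$. Take the line with $n=6(N+1)+mN$ transitions, all of the action $\varrho$ and of degree~$1$. At the position of a register of cost $k$, let $p$ have the degree $c^k$. Let it have the degree $1$ at the positions tested by the blocks $M_{e_i}$ of $w_\sigma$, and $0$ elsewhere. Then $\alpha^\mS(0,n)\ge c^T$.

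A word $w_\tau^{A<B}$ with positive weight from $0$ to $n$ must contain $n$ actions, so $\tau$ has length $N$. Its blocks $M_e$ must test positive degrees, so $\tau=\sigma$. Its weight is therefore
\[ c^{\,T+\cost(A)-\cost(B)}\le c^{T+1}. \]
Hence $\beta^\mS(0,n)<\alpha^\mS(0,n)$.
\end{proof}

The lower bound passes to every logic that contains the formulas $\tuple{\alpha}q$ for simple $\alpha$. These include both the positive existential and the positive fragment of fuzzy PDL from~\cite{NN21}.

\subsection{Classes of Finite Breadth}

\begin{theorem}\label{thm:pspace}
For every fixed class $\K$ of finite breadth, validity in $\K$ of inclusions between simple programs is PSPACE-complete.
\end{theorem}

\begin{proof}
For test-free programs, $\alpha\sqsubseteq\beta$ is valid iff $W(\alpha)\subseteq W(\beta)$. Indeed, a word of $W(\alpha)\setminus W(\beta)$, viewed as a line with transitions of degree $1$, gives a countermodel. Inclusion of regular expressions is PSPACE-hard~\cite{MS72}.

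For the upper bound, let $\K$ have breadth at most $b$. Suppose that $\alpha^\mS(x,y)>\beta^\mS(x,y)$ under some $\otimes\in\K$. Choose $w\in W(\alpha)$ and a path $x=x_0,\ldots,x_n=y$ on which $w$ has weight $v>\beta^\mS(x,y)$. Form a line by copying from this path the degrees read by $w$ and setting all other degrees to $0$. On this line $w$ still has weight $v$, and the value of $\beta$ at $(0,n)$ is at most $\beta^\mS(x,y)$.

If the weight of $w$ has more than $b$ factors, counted with repetitions, let $c$ be the $b$-th smallest and replace each degree $d$ by $\min\{d,c\}$. By~\eqref{eq:breadth}, the weight of $w$ is unchanged, and the value of $\beta$ does not grow. In either case we have a line that is a countermodel and has at most $b$ different positive degrees.

Since $x^{b+1}=x^b$, any $b$ numbers together with $0$ generate a submonoid of $([0,1],\otimes)$ with at most $(b+1)^b+1$ elements. As $\otimes$ ranges over $\K$ and the numbers vary, only finitely many ordered monoids arise, up to isomorphism. Their list depends only on $\K$, so it can be built into the algorithm.

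To refute $\alpha\sqsubseteq\beta$, guess a monoid $H$ from the list and then a line with degrees in $H$, one state at a time. For each state of nondeterministic automata for $W(\alpha)$ and $W(\beta)$, store the greatest weight with which it can be reached at the current position. These weights belong to $H$ and can be updated in polynomial time. Accept if the greatest weight at a final state for $\alpha$ exceeds that for $\beta$. This takes nondeterministic polynomial space, and Savitch's theorem completes the proof.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:pspace}, together with Lemma~\ref{lem:tame} and Proposition~\ref{prop:tame}, give the first dichotomy.

\begin{corollary}\label{cor:tame}
Let $\K$ be tame, for instance a class of continuous t-norms or a semialgebraic t-norm. The set of inclusions between simple programs that are valid in $\K$ is PSPACE-complete if $\K$ is potent, and is not recursively enumerable otherwise.
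\end{corollary}

\section{Inclusions in the Implication-Free Logics and Their Decidability}
\label{sec:full}

In this section, we first use intersection to extend the lower bound to all classes of infinite breadth. We then reduce \Lic{} to its propositional fragment when the breadth is finite. Finally, we show that the resulting criterion fails in the presence of implication.

\subsection{Classes of Infinite Breadth}

\begin{theorem}\label{thm:cap}
If $\K$ has infinite breadth, then validity in $\K$ of inclusions $\alpha\sqsubseteq\beta$ is $\Pi^0_1$-hard, where $\alpha$ is simple and $\beta$ is built from simple programs by $\cap$, $\circ$ and $\cup$.
\end{theorem}

Powers of one element can no longer represent counters. We use the Post correspondence problem instead, which is $\Sigma^0_1$-complete~\cite{Post46}. An instance consists of pairs $(s_1,t_1),\ldots,(s_m,t_m)$ of non-empty words. Add a new letter $\#$ and a barred copy of every letter, and let
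\[ R=(s_1\bar t_1\cup\cdots\cup s_m\bar t_m)^+\,\#\,\bar\#. \]
Positions of a word are of two {\em kinds}, plain and barred. The {\em index} of a position is the number of earlier positions of its kind. Call a word {\em matched} if its plain and barred subsequences are equal after the bars are removed. The instance is solvable iff $R$ contains a matched word. This is the familiar twin-shuffle form of the problem.

Give each position $x$ four registers $l_x,h_x,l^+_x,h^+_x$. The {\em conditions} of a word are the following, for all ordered pairs $x,y$ of its positions:
\begin{enumerate}
\item[(a)] $l_x<h_y$, if $x$ and $y$ have different kinds and index $0$;
\item[(b)] both $l_y<l^+_x$ and $h^+_x<h_y$, if $y$ is the next position after $x$ of the same kind;
\item[(c)] $h_y<l_x$ or $l^+_x<h^+_y$, if $x$ and $y$ have different kinds;
\item[(d)] $h_y<l_x$ or $h_x<l_y$, if $x$ and $y$ have different kinds and, ignoring bars, different letters.
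\end{enumerate}

\begin{lemma}\label{lem:pcp}
A word of $R$ is matched iff its conditions can be satisfied by real numbers.
\end{lemma}

\begin{proof}
Suppose that the conditions hold. We claim that positions $x,y$ of different kinds and equal index satisfy $l_x<h_y$. For index $0$ this is (a). If it holds for $x,y$, then (c) gives $l_x^+<h_y^+$, and (b) gives the claim for their successors. Applying the claim in both orders and using (d), we see that $x$ and $y$ carry the same letter up to the bar. Each of the two subsequences has its only end marker at its end, so they are equal.

Conversely, in a matched word give the registers $l,h,l^+,h^+$ of a position of index $i$ the values $10i-2$, $10i+2$, $10i+9$ and $10i+11$. Then (a) and (b) hold. In (c), the first disjunct holds if $y$ has a smaller index than $x$, and the second holds otherwise. In (d) the two indices differ, so one of the disjuncts holds.
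\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Regard the letters as actions and $l,h,l^+,h^+$ as propositions. Let $\tau=l?\circ h?\circ l^+?\circ h^+?$. For a regular language $X$, let $\widehat X$ be the simple program obtained from an expression for $X$ by replacing each letter $c$ with $\tau\circ c$. Put $\alpha=\widehat R$. On a path, the registers of a position are the degrees of the four propositions at the state from which its action starts.

Split (b) into two conditions and regard a single inequality as a disjunction of two equal ones. Every condition then has the form ``$C_1$ or $C_2$'', where each $C_k$ compares a register of one position with a register of the other. The conditions of all words of $R$ are generated by finitely many {\em schemes} $(X,c,Y,d,C_1,C_2)$, where $c,d$ are letters and $X,Y$ are regular languages. A scheme applies to the displayed positions $c$ and $d$ of every factorization $w=w_1\,c\,w_2\,d\,w_3$ with $w_1\in X$ and $w_2\in Y$. Writing $Z$ for the set of all words, we take:
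\begin{itemize}
\item for (a), $X=\{\varepsilon\}$, $c$ plain, $d$ barred and $Y$ the set of plain words;
\item for (b), $X=Z$ and $Y$ the set of words of the kind opposite to that of $c$ and $d$;
\item for (c) and (d), $X=Y=Z$.
\end{itemize}

Consider a scheme and $k\in\{1,2\}$, and let $C_k$ be $r<s$. Obtain $\gamma_k$ from $\tau\circ c\circ\widehat Y\circ\tau\circ d$ by changing the two displayed copies of $\tau$ so that $r$ is tested twice and $s$ is not tested. Let $\beta$ be the union, over all schemes, of the programs
\[ \widehat X\circ(\gamma_1\cap\gamma_2)\circ\widehat Z. \]

Fix $w\in R$ and a path on which $\widehat{\{w\}}$ has weight $V$. For an inequality $C$ of the form $r<s$, let $V_C$ be the product obtained from $V$ by replacing the factor $s$ with $r$. Since $\otimes$ distributes over binary minimum, the value of $\beta$ between the ends of the path is at least
\begin{equation}\label{eq:beta}
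\max\ \min\{V_{C_1},V_{C_2}\},
\end{equation}
where the maximum is over the conditions ``$C_1$ or $C_2$'' of $w$. If the FLTS is a line whose actions spell $w$ and the path is the whole line, then the value of $\beta$ equals~\eqref{eq:beta}.

Suppose that $\alpha^\mS(x,y)>\beta^\mS(x,y)$. Choose $w\in R$ and a path from $x$ to $y$ with $V>\beta^\mS(x,y)$. By~\eqref{eq:beta}, each condition has a disjunct $C$ with $V_C<V$. This disjunct is true by~\eqref{eq:cancel}. By Lemma~\ref{lem:pcp}, $w$ is matched.

Conversely, let $w\in R$ be matched and let $n=4|w|$. By Lemma~\ref{lem:pcp}, the registers can be listed as $r_1,\ldots,r_n$ so that every condition has a disjunct $r_i<r_j$ with $i<j$. Let $b=n(n+1)/2$. As $\K$ has infinite breadth, there are $\otimes\in\K$ and $x_1\le\cdots\le x_b\le y$ for which~\eqref{eq:breadth} fails. Divide $x_1,\ldots,x_b$ into consecutive blocks of sizes $n,n-1,\ldots,1$, and let $v_i$ be the product of the $i$-th block. If $i<j$, then block $i$ is longer than block $j$, and none of its members exceeds $y$ or a member of block $j$. Hence $v_i\le v_j\otimes y$.

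Take the line that spells $w$ with transitions of degree $1$, and give $r_i$ the degree $v_i$. Then $V=x_1\otimes\cdots\otimes x_b$, and every condition has a disjunct $C$ with $V_C\le V\otimes y<V$. By~\eqref{eq:beta}, this line is a countermodel. Thus $\alpha\sqsubseteq\beta$ is valid in $\K$ iff the instance is unsolvable.
\end{proof}

Each test $p?$ can be replaced by $\varrho_p\cap 1?$ with a fresh action $\varrho_p$. So Theorem~\ref{thm:cap} also applies to the algebra of fuzzy relations with composition, union, intersection, iteration and the identity relation.

\subsection{Reduction to the Propositional Fragment}

\begin{theorem}\label{thm:reduce}
Let $\K$ have finite breadth. From an inclusion of \Lic{} one can compute a finite set of propositional inclusions such that the given inclusion is valid in $\K$ iff all members of the set are.
\end{theorem}

The theorem is derived from the next two lemmas. The first bounds the number of degrees in a countermodel. We write $|\varphi|$ for the length of $\varphi$.

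\begin{lemma}\label{lem:few}
Let $\K$ be any class. An inclusion $\varphi\sqsubseteq\psi$ of \Lic{} that is not valid in $\K$ has a finite countermodel. If $\K$ has breadth at most $b$, then it has one with at most $(b+1)^{|\varphi|}+1$ different positive degrees.
\end{lemma}

\begin{proof}
Let $\mS$ be a countermodel with $\varphi^\mS(x)>\psi^\mS(x)$. Call the arguments of $\delta$ and $L$ {\em facts}. Unfold the evaluation of $\varphi$ at $x$, replacing every maximum and supremum by an argument that attains it. The result is a finite term $t$ of height at most $|\varphi|$ with the value $\varphi^\mS(x)$. Its leaves are facts and constants, with an empty product counted as the constant $1$. Its inner nodes are $\triangle$, binary minima and products of any number of factors. Let $X$ be the finite set of states visited in the unfolding.

A {\em lowering} gives each occurrence of a fact in $t$ a value not greater than its degree, without changing the value of $t$. It determines an FLTS $\mS'$ on $X$ in which the degree of a fact is the greatest value given to its occurrences, or $0$ if it has none. All operations are increasing, and the choices made in the unfolding are available in $\mS'$. Hence
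\[ \varphi^{\mS'}(x)\ge\varphi^\mS(x)>\psi^\mS(x)\ge\psi^{\mS'}(x). \]
Leaving all values unchanged proves the first assertion.

For the second, note that the value of a node is at most the value of each of its children. Since $t$ has a positive value, every $\triangle$-node has the value $1$, and so do all leaves below it. We leave these leaves unchanged and treat each outermost $\triangle$-node as the constant $1$.

It remains to show that a term of height at most $d$, built by minima and products, has a lowering with at most $(b+1)^d$ values. We use induction on $d$. For a leaf this is clear. For a minimum, or a product of at most $b$ factors, apply the induction hypothesis to the children.

Consider a product of terms $t_1,\ldots,t_n$ with $n>b$. Let $\mu_i$ be the least value of a leaf of $t_i$, constants included, and order the factors so that $\mu_1\le\cdots\le\mu_n$. Apply the induction hypothesis to $t_1,\ldots,t_b$, and give all facts in $t_{b+1},\ldots,t_n$ the value $\mu_b$. No value is raised, and at most $b(b+1)^{d-1}+1\le(b+1)^d$ values are used.

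Let $P$ be the product of the values of $t_1,\ldots,t_b$. Each of these values is at most $\mu_b$, so $P\otimes\mu_b=P$ by~\eqref{eq:breadth}. All leaves of the other factors are still at least $\mu_b$, and a term is at least the product of its leaves. So, for some $k$, the new value of the whole product is at least $P\otimes\mu_b^k=P$. As $P$ is at least the old value, the value is unchanged.
\end{proof}

The second lemma separates the shape of a system from its degrees. Fix $N\ge1$. Let $M$ be a two-valued Kripke model with propositions $p_k$ and actions $\varrho_k$, for $p\in\Sigma_L$, $\varrho\in\Sigma_A$ and $1\le k\le N$. For $z\in[0,1]^N$, let $M[z]$ be the FLTS on the states of $M$ with
\begin{align*}
L(x,p)&=\max\{z_k\mid p_k\text{ holds at }x\},\\
\delta(x,\varrho,y)&=\max\{z_k\mid \varrho_k\text{ holds at }(x,y)\},
\end{align*}
where $\max\emptyset=0$. Every FLTS with at most $N$ different positive degrees has this form. By ICPDL we mean two-valued PDL with negation, intersection and converse. Its satisfiability problem is decidable~\cite{GLL09}.

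\begin{lemma}\label{lem:trans}
Let $\K$ have breadth at most $b$. For every formula or program $\xi$ of \Lic{} one can compute a finite set $T(\xi)$ of pairs $(t,\eta)$, where $t$ is a propositional formula in the variables $z_1,\ldots,z_N$ and $\eta$ is, respectively, a formula or program of ICPDL, such that
\[ \xi^{M[z]}(s)=\max\{t(z)\mid(t,\eta)\in T(\xi),\ \eta\text{ holds at }s\} \]
for all $\otimes\in\K$, all $M$ and $z$, and every state (respectively, pair of states) $s$. Moreover, $M[z]$ is witnessed for every inclusion of \Lic.
\end{lemma}

\begin{proof}
Let $T(a)=\{(a,\top)\}$, $T(p)=\{(z_k,p_k)\mid k\le N\}$ and $T(\varrho)=\{(z_k,\varrho_k)\mid k\le N\}$. For $\lor$ and $\cup$, take the union of the two sets. For the next constructors, let $(t,\eta)$ and $(t',\eta')$ range over the sets of the first and second argument, and take the following pairs:
\[
\begin{array}{rl@{\qquad}rl}
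\land:&(t\land t',\ \eta\land\eta')&\triangle:&(\triangle t,\ \eta)\\
\cap:&(t\land t',\ \eta\cap\eta')&?:&(t,\ \eta?)\\
\circ:&(t\otimes t',\ \eta\circ\eta')&{}^{-1}:&(t,\ \eta^{-1})\\
\tuple{\cdot}:&(t\otimes t',\ \tuple{\eta}\eta').
\end{array}
\]
These clauses are correct because $\min$, $\otimes$ and $\triangle$ preserve finite maxima, including the empty one, in each argument.

Let $T(\alpha)=\{(t_1,\eta_1),\ldots,(t_m,\eta_m)\}$. For $k\in\{0,\ldots,b\}^m$, consider the words over $\{1,\ldots,m\}$ in which each $i$ occurs exactly $k_i$ times if $k_i<b$, and at least $b$ times if $k_i=b$. They form a regular language. Obtain $\gamma_k$ from an expression for it by substituting $\eta_i$ for $i$. Let $T(\alpha^*)$ consist of all pairs $(t_1^{k_1}\otimes\cdots\otimes t_m^{k_m},\gamma_k)$. This is correct because $x^{b+1}=x^b$.

The same induction shows that every supremum in the evaluation ranges over a finite set of numbers. Hence $M[z]$ is witnessed.
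\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
It suffices to consider an inclusion $\varphi\sqsubseteq\psi$ between formulas. Let $\K$ have breadth at most $b$ and let $N=(b+1)^{|\varphi|}+1$. For every $(t,\eta)\in T(\varphi)$ and $U\subseteq T(\psi)$, check whether the ICPDL formula
\begin{equation}\label{eq:shape}
\eta\land\bigwedge\{\neg\eta'\mid(t',\eta')\in T(\psi)\setminus U\}
\end{equation}
is satisfiable. If it is, output
\begin{equation}\label{eq:prop}
t\sqsubseteq\bigvee\{t'\mid(t',\eta')\in U\},
\end{equation}
where the empty disjunction is $0$.

Suppose that an output inclusion~\eqref{eq:prop} fails for some $\otimes\in\K$ and $z$. Let $M$ satisfy the corresponding formula~\eqref{eq:shape} at $x$. By Lemma~\ref{lem:trans}, $M[z]$ is witnessed and $\varphi^{M[z]}(x)\ge t(z)>\psi^{M[z]}(x)$.

Conversely, suppose that $\varphi\sqsubseteq\psi$ is not valid. By Lemma~\ref{lem:few}, it fails at a state $x$ of some $M[z]$. The value of $\varphi$ at $x$ is positive, so it equals $t(z)$ for some $(t,\eta)\in T(\varphi)$ with $\eta$ true at $x$. Let $U$ consist of the pairs of $T(\psi)$ whose second component is true at $x$. Then \eqref{eq:shape} is satisfiable and \eqref{eq:prop} fails at $z$.
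\end{proof}

We can now state the second dichotomy. Its first part needs no tameness.

\begin{corollary}\label{cor:all}
Let $\K$ be a non-empty class of left-continuous t-norms.
\begin{enumerate}
\item \Lic{} is decidable over $\K$ iff $\K$ has finite breadth and the propositional fragment is decidable over $\K$.
\item If $\K$ is a single semialgebraic t-norm, then \Lif{} and \Lic{} are decidable over $\K$ when $\K$ is potent, and validity in each of them is $\Pi^0_1$-complete otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion follows from Theorems~\ref{thm:cap} and~\ref{thm:reduce}.

For a semialgebraic t-norm, the propositional fragment is decidable because the first-order theory of the real field is~\cite{Tarski51}. The potent case then follows from Proposition~\ref{prop:tame}, Lemma~\ref{lem:tame} and the first assertion. In the other case, hardness is given by Theorem~\ref{thm:hard}. On an FLTS with $n$ states, iteration only needs paths with fewer than $n$ steps. So the existence of a countermodel with $n$ states is expressed by a sentence about the real field. By Lemma~\ref{lem:few}, the invalid inclusions are therefore recursively enumerable.
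\end{proof}

For example, both logics are decidable for the G\"odel t-norm and the nilpotent minimum, and $\Pi^0_1$-complete for the {\L}ukasiewicz and product t-norms.

\subsection{The Role of Implication}

\begin{proposition}\label{prop:impl}
There is a semialgebraic t-norm of finite breadth for which validity of inclusions of \Lex{} is $\Pi^0_1$-hard.
\end{proposition}

\begin{proof}
Let $x\otimes y=\min\{x,y\}$ if $\max\{x,y\}>1/2$. For $x,y\le1/2$, let $x\otimes y$ be the ordinary product $xy$ if $xy>1/100$, and $0$ otherwise. The operation is associative on $[0,1/2]$, where the larger numbers act as units, and it is a semialgebraic left-continuous t-norm. It satisfies $x^8=x^7$, so it has finite breadth by Proposition~\ref{prop:tame} and Lemma~\ref{lem:tame}. On at most three factors from $(1/4,1/2)$ it agrees with the ordinary product.

Given a counter machine, use its steps as actions, and use propositions $p_r$ and $q_r$ for each of the six register names $r$. Let $\chi$ be the conjunction of the formulas $1/8\to(p_r\otimes q_r)$. Let $\alpha$ describe the words $\chi?\,e_1\,\chi?\cdots e_N\,\chi?$ with $e_1\cdots e_N$ admissible, and put $\varphi=\triangle\tuple{\alpha}1$.

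Consider a step $e$ and one of its constraints $A<B$, with $j$ factors in $A$ and $k$ factors in $B$. Note that $j+k\le3$. Replace each factor $r$ of $A$ by $p_r$ and each factor $r$ of $B$ by $q_r$. Let $\theta$ be the $\otimes$-product of the propositions that come from unprimed registers, and $\theta'$ that of the others. Form
\begin{equation}\label{eq:viol}
\triangle\bigl(2^{-j}4^{-k}\to(\theta\otimes\tuple{e}\theta')\bigr).
\end{equation}
Let $\zeta$ be the disjunction of all formulas~\eqref{eq:viol} and all formulas $\triangle(1/2\to p_r)$ and $\triangle(1/2\to q_r)$. Put $\psi=\tuple{\gamma^*}\zeta$, where $\gamma$ is the union of all steps.

Suppose that $\varphi^\mS(x)>\psi^\mS(x)$ in a witnessed FLTS. Then there is a path from $x$ whose transitions have degree $1$ and spell an admissible sequence, and on which $\chi=1$ and $\zeta=0$. On this path $p_r,q_r<1/2$ and $p_rq_r\ge1/8$, so also $p_r,q_r>1/4$. Give the register $r$ the value $2p_r$, and evaluate $A$ and $B$ by the ordinary product. Since $q_r\ge1/(4r)$, the falsity of~\eqref{eq:viol} gives $2^{-j}4^{-k}A/B<2^{-j}4^{-k}$, that is, $A<B$. By Lemma~\ref{lem:counter} for the product t-norm, the machine halts.

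Conversely, take the line that spells an executable sequence with transitions of degree $1$. Give each register $r$ the value $c^{\cost(r)}$, an ordinary power, with the costs of Lemma~\ref{lem:counter} and with $c<1$ so close to $1$ that all these values exceed $1/2$. Put $p_r=r/2$ and $q_r=1/(4r)$. Then $\chi=1$ and $\zeta=0$ at all states, so $\varphi=1$ and $\psi=0$ at the first state.
\end{proof}

\section{Conclusions}
\label{sec:conc}

Under the hypotheses of~\cite{NN21}, positive existential formulas compare states in the same way for all left-continuous t-norms. We have shown that the comparison of formulas and programs depends sharply on the t-norm. For every class that is not potent, one fuzzy test already rules out a recursive axiomatization of regular programs. For tame classes, the only alternative is PSPACE-completeness. For the implication-free existential logic with intersection and converse, finite breadth and a decidable propositional fragment together characterize decidability over every class.

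Two cases are not settled here. The first is inclusion without intersection over potent classes of infinite breadth, none of which is tame. The second is the classification of the classes of finite breadth for which the logics with implication or universal modalities are decidable. By Proposition~\ref{prop:impl}, implication calls for a different criterion.

\end{document}
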